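\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The smallest mother of all STIT processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stable under iteration (STIT) tessellation with $n$ cut directions is a linear section of the Mondrian process in $\RR^n$. O'Reilly and Tran, who proved this, asked whether some fixed ``mother'' process does the same for continuous directional distributions. We show that no finite-dimensional mother exists, and we solve the approximate problem up to constants. Suppose that the sections of one STIT process must reproduce the capacity functional of every STIT process in $\RR^d$ to within $\ee$ on convex sets. First, we prove that its dimension is at least of order $\ee^{-(d-1)/2}/\log(1/\ee)$. The bound is explicit and grows exponentially with $d$. Second, we construct a process that attains this order and whose cuts involve two coordinates each. The Mondrian needs dimension of order $\ee^{-(d-1)/2}$, so it can be improved by a logarithmic factor and by no more. Third, we show that the approximation carries over to infinite forest density estimators, uniformly in the data and the lifetime. Finally, we obtain a sharp quantitative form of a problem of Mazur: the least dimension of a normed space containing a $(1+\ee)$-copy of every normed plane has order $\ee^{-1/2}/\log(1/\ee)$.
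\end{abstract}

\maketitle

\section{Introduction}

A stable under iteration (STIT) process \cite{NW} partitions $\RR^d$ by cutting each cell, independently of the others, along a random hyperplane. Its law is specified by a measure on the cut directions. When only the coordinate directions are allowed, one obtains the Mondrian process of Roy and Teh \cite{RT}.

In machine learning, these partitions supply random features and random forests. Balog, Lakshminarayanan, Ghahramani, Roy and Teh \cite{Balog} used the Mondrian to approximate the Laplace kernel. Ge, Wang, Teh, Wang and Elliott \cite{Ge} found empirical benefits in oblique cuts, and statistical guarantees for such cuts were given in \cite{OT,OTminimax,OR}. The two settings are linked by the lifting theorem of O'Reilly and Tran \cite[Theorem 3.1]{OT}, refined in \cite[Section 7]{OR}: to run a STIT process with $n$ cut directions, map the data linearly into $\RR^n$ and run a Mondrian there. This does not reach the isotropic process, or any other with a continuous directional distribution. They therefore asked \cite[Section 6]{OT} whether all continuous distributions arise linearly from some other fixed ``mother'' distribution.

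How much can the lift be improved if the Mondrian may be replaced by any STIT process at all? For exact simulation, it cannot be improved. Proposition \ref{prop:exact} shows that dimension $n$ is optimal for $n$ directions, and Theorem \ref{thm:lower} implies that no finite dimension suffices for continuous distributions.

The answer changes when an error is allowed. Call two processes $\ee$-close if, for every finite data set, their probabilities of keeping the whole set in one cell differ by at most $\ee$. Let $N(d,\ee)$ be the least dimension of a STIT process that has a linear section $\ee$-close to each STIT process in $\RR^d$. Let $n(d,\ee)$ be the least dimension of a Mondrian with this property. Our main result is that, for each $d\ge2$,
\begin{equation}\label{e:main}
n(d,\ee)\asymp \ee^{-(d-1)/2},\qquad N(d,\ee)\asymp\frac{\ee^{-(d-1)/2}}{\log(1/\ee)},\qquad 0<\ee<\tfrac1{100}.
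\end{equation}
The lower bounds are Theorem \ref{thm:lower} and Proposition \ref{prop:iso}. Most of the work goes into Theorem \ref{thm:upper}, which shows that the logarithm can be gained, with no regularity assumption on the target. The optimal mother is explicit. Its cuts have the form $x_i+x_j=t$, where $ij$ is an edge in a disjoint union of complete bipartite graphs.

Our remaining results concern the estimators and kernels of \cite{OT}. Theorem \ref{thm:forest} shows that $\ee$-close processes have infinite forest density estimators within $O(\ee)$ in $L^1$. The closest earlier result is due to Bonnet, O'Reilly and Roy Choudhury \cite{BOR}. They proved local H\"older stability of the zero cell in the Wasserstein distance between directional distributions, and applied it to densities built from single cells. Our bound concerns the average over all trees, and it is global and Lipschitz.

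If only the kernel has to be matched, the required Mondrian dimension is the number of segments needed to approximate a zonoid. Its order is known from the work of Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v{s}ek \cite{Mat} and Siegel \cite{Siegel}. Theorem \ref{thm:kernel} shows that here too no mother gains more than a logarithm. The planar case is related to Mazur's Problem 41 in the Scottish Book, which asked for a three-dimensional normed space containing all normed planes isometrically. Gr\"unbaum \cite{Gru} showed that there is none, Bessaga \cite{Bes} excluded every finite dimension, and Klee \cite{Klee} bounded the dimension needed for polyhedral sections. Corollary \ref{cor:mazur} gives the order of the dimension needed for almost isometric copies. We have not found this order, or any answer to the question of O'Reilly and Tran, in the literature.

\section{Background from stochastic and convex geometry}\label{sec:background}

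Our general references are \cite{Schneider,SW}. Throughout, $d\ge2$, all tessellations are stationary, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$. We write $|\cdot|$ for the Euclidean norm, $\BB$ for its unit ball, $\sigma$ for the uniform probability measure on $\Sph$, $V$ for volume, $h(C,\cdot)$ for the support function of $C$, and $\mu(h)=\int h\,\dint\mu$.

\subsection{STIT tessellations and their sections}

Let $H_d(v,t)=\{x\in\RR^d:\ip xv=t\}$. Let $\mu$ be a measure on $\RR^d$ with finite first moment that is not concentrated on a proper linear subspace. It defines the hyperplane measure
\[
\Lambda_\mu(\cdot)=\int_{\RR^d\setminus\{0\}}\int_\RR 1_{\{H_d(v,t)\in\cdot\}}\,\dint t\,\dint\mu(v).
\]
We denote by $Y_\mu$ the union of the cell boundaries of the STIT tessellation with intensity measure $\Lambda_\mu$ and lifetime one. Lifetime $\lambda$ corresponds to the measure $\lambda\mu$. Every STIT tessellation has the law of $Y_\phi$ for a unique even finite measure $\phi$ on $\Sph$. The measures $\mu$ and $\phi$ describe the same tessellation exactly when they agree on continuous even functions that are positively homogeneous of degree one.

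For a compact convex set $C$, let $[C]$ be the set of hyperplanes meeting $C$. By \cite{NW},
\begin{equation}\label{e:cap}
\PP(Y_\mu\cap C=\emptyset)=e^{-\Lambda_\mu([C])},\qquad \Lambda_\mu([C])=\mu\big(h(C-C,\cdot)\big).
\end{equation}
The functions $h(C-C,\cdot)$ are exactly the seminorms on $\RR^d$.

Let $Y_\nu$ be a STIT tessellation in $\RR^N$ and let $U:\RR^d\to\RR^N$ be linear and injective. We call $U^{-1}(Y_\nu)$ a \emph{section} of $Y_\nu$. It is again a STIT tessellation \cite{NW,OT}. Since $U^{-1}H_N(v,t)=H_d(U^Tv,t)$, it has the law of $Y_{\nu_U}$, where $\nu_U$ is the image of $\nu$ under $U^T$. The Mondrian corresponds to $\nu=\sum_i\delta_{e_i}$, and its sections are the STIT tessellations with at most $N$ cut directions.

\subsection{Approximate mothers}

We compare tessellations through their capacity functionals on compact convex sets:
\[
\dist(Y_\mu,Y_{\mu'})=\sup_C\big|\PP(Y_\mu\cap C\ne\emptyset)-\PP(Y_{\mu'}\cap C\ne\emptyset)\big|
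=\sup_{h\text{ seminorm}}\big|e^{-\mu(h)}-e^{-\mu'(h)}\big|.
\]
Taking only convex hulls of finite sets gives the same supremum. The distance vanishes only when the two laws coincide. It is unchanged if both lifetimes are multiplied by the same factor, or if the same invertible linear map is applied to both tessellations. A STIT tessellation is an \emph{$\ee$-mother for $\RR^d$} if every STIT tessellation in $\RR^d$ is within distance $\ee$ of one of its sections.

\begin{lemma}\label{lem:dist}
If $\dist(Y_\mu,Y_{\mu'})\le\ee\le1/12$, then $|\mu(h)-\mu'(h)|\le4\ee\mu(h)$ for every seminorm $h$. Conversely, if $\ee\le1/2$ and $|\mu(h)-\mu'(h)|\le\ee\mu(h)$ for every seminorm $h$, then $\dist(Y_\mu,Y_{\mu'})\le\ee$.
\end{lemma}

\begin{proof}
For the first claim, scale $h\neq0$ so that $\max\{\mu(h),\mu'(h)\}=1$. Then $|\mu(h)-\mu'(h)|\le e\ee$ and $\mu(h)\ge1-e\ee\ge e/4$. For the second, $|e^{-\mu(h)}-e^{-\mu'(h)}|\le\ee\mu(h)e^{-\mu(h)/2}\le\ee$.
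\end{proof}

\subsection{The Blaschke body}\label{sec:blaschke}

By Minkowski's existence theorem \cite[Section 8.2]{Schneider}, an even finite measure on $\Sph$ that is not concentrated on a great subsphere is the surface area measure $\phi_B$ of an origin-symmetric convex body $B$, called its Blaschke body. In terms of mixed volumes,
\[
\phi_B(h(C,\cdot))=d\,V(C,B,\dots,B).
\]
Mixed volumes are monotone, so for every seminorm $h$,
\begin{equation}\label{e:mono}
B\subseteq P\subseteq sB\quad\Longrightarrow\quad\phi_B(h)\le\phi_P(h)\le s^{d-1}\phi_B(h).
\end{equation}
The same formula shows that taking the image of $\phi_B$ under $T\in GL(d)$ replaces $B$ by $|\det T|^{1/(d-1)}(T^{T})^{-1}B$. Every invertible linear image of $B$ arises in this way. By John's theorem, a linear change of coordinates therefore lets us assume that
\begin{equation}\label{e:john}
\BB\subseteq B\subseteq\sqrt d\,\BB .
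\end{equation}
In this position, \eqref{e:mono} gives $\phi_B(h)\asymp\sigma(h)\asymp\max_{\Sph}h$.

\section{Lower bounds for the dimension of a lift}

We begin with exact lifts. The following argument, a comparison of dimensions under a Lipschitz map, is adapted from Bessaga \cite{Bes} and Klee \cite{Klee}.

\begin{prop}\label{prop:exact}
Let $n\ge d$. If every STIT tessellation in $\RR^d$ with $n$ cut directions is distributed as a section of a fixed STIT tessellation $Y_\nu$ in $\RR^N$, then $N\ge n$.
\end{prop}

\begin{proof}
Fix pairwise non-parallel vectors $v_1,\dots,v_n$ spanning $\RR^d$. For $i\le n$ and $k\le d$, choose an even Lipschitz function $\psi_{ik}$, positively homogeneous of degree one, that equals the $k$-th coordinate near $v_i$ and vanishes near $v_j$ for $j\ne i$. The map $U\mapsto(\nu_U(\psi_{ik}))_{i,k}$ from $\RR^{Nd}$ to $\RR^{nd}$ is Lipschitz. Applying the hypothesis to $\sum_i\delta_{v_i'}$, with $v_i'$ near $v_i$, shows that its image contains a neighborhood of $(v_1,\dots,v_n)$. Hence $Nd\ge nd$.
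\end{proof}

For approximate lifts, packing numbers take the place of dimensions.

\begin{theorem}\label{thm:lower}
Let $0<\ee<1/100$ and let $Y_\nu$ be a STIT tessellation in $\RR^N$. Suppose that every STIT tessellation in $\RR^d$ whose directional distribution has a smooth positive density is within distance $\ee$ of a section of $Y_\nu$. Then
\[
N\ge\frac{(100\ee)^{-(d-1)/2}}{24\,d\log(1/\ee)}.
\]
In particular, no finite-dimensional STIT tessellation has all these tessellations as sections.
\end{theorem}

The proof uses the cap estimate
\begin{equation}\label{e:capbound}
\sigma\{u:|\ip u{u_0}|>1-\alpha\}\le(2\alpha)^{(d-1)/2},\qquad u_0\in\Sph,\quad 0<\alpha<1/2 .
\end{equation}
To see it, note that $1-\ip u{u_0}^2$ has density proportional to $s^{(d-3)/2}(1-s)^{-1/2}$ on $[0,1]$. The second factor is increasing, so the distribution function is at most $s^{(d-1)/2}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
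Put $\alpha=50\ee$ and take a maximal family of unit vectors whose pairwise inner products have modulus at most $1-\alpha$. By maximality and \eqref{e:capbound}, it has at least $(100\ee)^{-(d-1)/2}>1$ members. It thus contains $r\ge\frac13(100\ee)^{-(d-1)/2}$ disjoint pairs $\{u_{i,0},u_{i,1}\}$. Greedy selection and Hoeffding's inequality give a set $\Omega\subseteq\{0,1\}^r$ of at least $e^{r/8}$ words with pairwise Hamming distances at least $r/4$. For $\omega\in\Omega$, let
\[
\mu_\omega=\frac1r\sum_{i=1}^r\delta_{u_{i,\omega_i}},\qquad h_\omega(v)=\max_{i\le r}|\ip{u_{i,\omega_i}}v| .
\]
Then $\mu_\omega(h_\omega)=1$, while $\mu_{\omega'}(h_\omega)\le1-\alpha/4=1-12.5\ee$ for $\omega'\ne\omega$.

Seminorms $h\le|\cdot|$ are even and $1$-Lipschitz. We can therefore choose even probability measures $\phi_\omega$ on $\Sph$, with smooth positive densities, such that $|\phi_\omega(h)-\mu_\omega(h)|<\ee/4$ for all such $h$. By the hypothesis and Lemma \ref{lem:dist}, there are matrices $U_\omega$ with $|\nu_{U_\omega}(h)-\phi_\omega(h)|\le4\ee$ for all such $h$.

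Give the $N\times d$ matrices the norm $\|U\|=\int|U^Tv|\,\dint\nu(v)$. Taking $h=|\cdot|$ shows that $\|U_\omega\|\le1+4\ee$. For $\omega\ne\omega'$,
\[
\|U_\omega-U_{\omega'}\|\ge\nu_{U_\omega}(h_\omega)-\nu_{U_{\omega'}}(h_\omega)>4\ee .
\]
The balls of radius $2\ee$ about the $U_\omega$ are thus disjoint and lie in a ball of radius $1+6\ee$. Comparing volumes gives
\[
e^{r/8}\le\Big(\frac{1+6\ee}{2\ee}\Big)^{Nd}\le\ee^{-Nd},
\]
which is the stated bound. The last assertion follows by letting $\ee\to0$.
\end{proof}

For the Mondrian there is no logarithm, and a single target suffices.

\begin{prop}\label{prop:iso}
Let $0<\ee<1/32$. A STIT tessellation within distance $\ee$ of the isotropic tessellation $Y_\sigma$ has at least $\frac12(32\ee)^{-(d-1)/2}$ cut directions.
\end{prop}

\begin{proof}
Suppose that it is $Y_\mu$, with unit cut directions $u_1,\dots,u_n$, and put $h=\max_i|\ip{u_i}\cdot|$. By Lemma \ref{lem:dist},
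\[
(1+4\ee)\sigma(h)\ge\mu(h)=\mu(|\cdot|)\ge1-4\ee .
\]
So $\sigma(1-h)\le8\ee$, and Markov's inequality gives $\sigma\{h>1-16\ee\}\ge1/2$. By \eqref{e:capbound}, this measure is at most $n(32\ee)^{(d-1)/2}$.
\end{proof}

\section{General cut directions as sections of two-coordinate cuts}\label{sec:upper}

Fix integers $b,L\ge1$. Divide the standard basis of $\RR^{2bL}$ into $b$ \emph{blocks} $\{e_{g,1},\dots,e_{g,L},e'_{g,1},\dots,e'_{g,L}\}$, and set
\[
\nu_{b,L}=\sum_{g=1}^b\sum_{i,j=1}^L\delta_{e_{g,i}+e'_{g,j}} .
\]
Let $Y_{b,L}$ be the STIT tessellation defined by $\nu_{b,L}$ on the span of these $bL^2$ vectors, a space of dimension $b(2L-1)$.

\begin{theorem}\label{thm:upper}
For every $d\ge2$ and $0<\ee\le1/2$, there are $b$ and $L$ with
\[
bL\lesssim\frac{\ee^{-(d-1)/2}}{\log(1/\ee)},\qquad bL^2\lesssim\ee^{-(d-1)/2},
\]
such that $Y_{b,L}$ is an $\ee$-mother for $\RR^d$.
\end{theorem}

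Sections of $Y_{b,L}$ are also sections of the Mondrian in dimension $bL^2$. Together with Theorem \ref{thm:lower} and Proposition \ref{prop:iso}, this proves \eqref{e:main}. It also shows that both the dimension of $Y_{b,L}$ and its number of cut directions have optimal order.

A linear map to $\RR^d$ can send the basis vectors of a block to arbitrary vectors $s_1,\dots,s_L,t_1,\dots,t_L$. The block then contributes the measure $\sum_{i,j}\delta_{s_i+t_j}$, which consists of $L$ translates of one pattern.

\begin{ex}
Let $d=2$, $s_i=((i-1)L,1)$ and $t_j=(j,0)$. A single block produces the $L^2$ cut directions $(k,1)$, $1\le k\le L^2$. The Mondrian lift of the same process has dimension $L^2$.
\end{ex}

A general target has no such structure. We will approximate it by atoms on grids, and cut the atoms into clusters that are so small that their shapes must repeat. This is the principle of the ``four Russians'' method \cite{ADKF}. The difficulty is that a singular target needs very fine grids, on which there are too many shapes. The first step is therefore to show that few atoms are needed where the target is concentrated.

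For the rest of this section,
\[
D=d-1,\qquad W=[-1,1]^D,\qquad\delta=2^{-J},\qquad m=\delta^{-D},\qquad\theta=\frac1{4d},
\]
where $J\ge12$ is an integer. An \emph{$s$-cube} is a closed dyadic cube of side $s\le1$ contained in $W$.

\subsection{Two estimates for convex functions}

The first estimate is a local form of Dudley's bound for polytope approximation \cite{Dudley}. The idea of pairing a region with its polar and using the Mahler volume comes from the area-sensitive bounds of Arya, da Fonseca and Mount \cite{AFM}.

\begin{lemma}\label{lem:pack}
Let $g$ be convex on $\RR^D$. Let $z_1,\dots,z_n\in W$ and $p_i\in\partial g(z_i)$ satisfy $|p_i|\le\sqrt d$ and
\[
\ip{p_i-p_j}{z_i-z_j}\ge\delta^2,\qquad i\ne j.
\]
If the $z_i$ lie in a union of $k$ $\delta$-cubes, then $n\lesssim\sqrt{km}$.
\end{lemma}

\begin{proof}
The vector $q_i=p_i+z_i$ is a subgradient of $\tilde g=g+|\cdot|^2/2$ at $z_i$. Put
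\[
c_{ij}=\tilde g(z_j)-\tilde g(z_i)-\ip{q_i}{z_j-z_i}\ge0,\qquad \beta_{ij}=c_{ij}+c_{ji}=\ip{q_j-q_i}{z_j-z_i}.
\]
For $i\ne j$ we have $\beta_{ij}\ge\delta^2+|z_j-z_i|^2\ge2\delta|z_j-z_i|$. Moreover,
\begin{equation}\label{e:three}
\ip{q_j-q_i}{z_l-z_i}=c_{ji}+c_{il}-c_{jl}\le\beta_{ij}+\beta_{il}.
\end{equation}
Define convex bodies in $\RR^D$ by
\[
A_i=\conv\Big(\delta^{-1}\BB\cup\big\{(q_j-q_i)/\beta_{ij}:j\ne i\big\}\Big).
\]

Let $A_i^\circ$ be the polar body. Every $z\in z_i+\frac12A_i^\circ$ satisfies $\ip{z-z_i}{q_j-q_i}\le\beta_{ij}/2$, and every $z\in z_j+\frac12A_j^\circ$ satisfies the reverse inequality. These sets therefore have disjoint interiors. They lie within distance $\delta$ of the $k$ cubes, so
\[
\sum_iV(A_i^\circ)\lesssim k\delta^D .
\]

Next, $\ip a{z_l-z_i}\le2\beta_{il}/\delta^2$ for all $a\in A_i$ and $l\ne i$. For $a=(q_j-q_i)/\beta_{ij}$, this follows from \eqref{e:three} and $\beta_{ij},\beta_{il}\ge\delta^2$. For $|a|\le1/\delta$, it follows from $\beta_{il}\ge2\delta|z_l-z_i|$. Thus every $q\in q_i+\frac{\delta^2}4A_i$ satisfies $\ip{q-q_i}{z_l-z_i}\le\beta_{il}/2$, and these sets also have disjoint interiors. They lie in a common ball of radius $O(1)$, so
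\[
\sum_iV(A_i)\lesssim\delta^{-2D}.
\]
Finally, $V(A)V(A^\circ)\gtrsim1$ for every convex body $A$ with the origin in its interior (see \cite[Lemma 5]{AFM}). By the Cauchy--Schwarz inequality, $n\lesssim\sum_i\sqrt{V(A_i)V(A_i^\circ)}\lesssim\sqrt{k\delta^{-D}}$.
\end{proof}

For a convex function $f$ on $\RR^D$ and a cube $Q$, let $\osc(f,Q)$ be the diameter of $\bigcup_{z\in Q}\partial f(z)$. Suppose that two positive measures $\rho_1,\rho_2$ have the same mass $M$ and the same first moments, and are supported in a common subset of $Q$ of diameter $s$. Subtracting from $f$ a supporting affine function at a point of this subset gives
\begin{equation}\label{e:move}
|\rho_1(f)-\rho_2(f)|\le Ms\osc(f,Q).
\end{equation}
The next estimate lets us sum such errors. Bounds of this kind are known, see for instance \cite{CDM}, and we include a short proof.

\begin{lemma}\label{lem:osc}
If $f$ is convex and $1$-Lipschitz on $\RR^D$, then $\sum_Q\osc(f,Q)\lesssim s^{1-D}$, where $Q$ runs over all $s$-cubes.
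\end{lemma}

\begin{proof}
Put $r=\sqrt D\,s$, and let $A(x)$ be the mean of $\frac12(f(x+y)+f(x-y)-2f(x))$ over $|y|\le4r$. Take $x\in Q$ and $p\in\partial f(x)$. The nonnegative convex function $F(z)=f(z)-f(x)-\ip p{z-x}$ has mean $A(x)$ on $x+4r\BB$. By Jensen's inequality, $F\le2^DA(x)$ on $x+2r\BB$. Its subgradients on $x+r\BB\supseteq Q$ thus have norm at most $2^DA(x)/r$. Hence $\osc(f,Q)\lesssim A(x)/s$ for every $x\in Q$.

The integral of $f(x+y)+f(x-y)-2f(x)$ over $x\in W$ is the difference of the integrals of $f(x+y)-f(x)$ over $W$ and over $W-y$. This last integrand is bounded by $|y|$, and the two domains differ by volume $O(|y|)$. So $\int_WA\lesssim s^2$, and $s^D\sum_Q\osc(f,Q)\lesssim s$.
\end{proof}

\subsection{Rounding directions and weights}

A \emph{layer} is a measure $w\sum_{i=1}^n\delta_{z_i}$, where $w>0$ and the points $z_i$, possibly repeated, lie in one of the grids $\Gamma_a=W\cap2^{-a}\delta\,\mathbb Z^D$, $a=0,1,\dots$. We call $n$ its size and $G=\#\Gamma_a$ its grid size. The third step of the next proof is a multiscale version of the rounding of Beck and Fiala \cite{BF}.

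\begin{prop}\label{prop:round}
Let $\rho$ be a finitely supported measure on $W$ of mass $O(1)$. Suppose that any $k$ $\delta$-cubes together contain $O(\sqrt{km})$ of its atoms. Then there is a measure $\rho'$ such that $|\rho(f)-\rho'(f)|\lesssim\delta^2$ for all convex $1$-Lipschitz $f$ on $\RR^D$. It is the sum of $O(1)$ atoms and $O(J^2)$ layers, and the layers satisfy
\begin{equation}\label{e:layers}
\sum_{\mathrm{layers}}\big(n+n^{1-\theta}G^\theta\big)\lesssim m .
\end{equation}
\end{prop}

\begin{proof}
Assign each atom to one $\delta$-cube containing it, called its home. The \emph{rank} of a $\delta$-cube is the least integer $a\ge0$ such that it is home to at most $2^a$ atoms, of total weight at most $2^a/m$. An atom has the rank of its home. Atoms created below inherit their home and rank, and we never merge atoms.

There are $O(m)$ cubes and $O(m)$ atoms, and the total weight is $O(1)$. Hence $O(m2^{-a})$ cubes have rank $a$, and all ranks are $O(J)$. By the hypothesis, $O(m2^{-a/2})$ atoms have rank $a$.

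\emph{Step 1: positions.} An atom of rank $a$ lies in a $2^{-a}\delta$-cube inside its home. Distribute its weight among the $2^D$ corners of this cube, preserving the barycenter. All atoms of rank $a$ now lie in $\Gamma_a$. By \eqref{e:move}, a home $Q$ of rank $a$ contributes an error $\lesssim(2^a/m)2^{-a}\delta\osc(f,Q)$. By Lemma \ref{lem:osc}, the total error is $\lesssim(\delta/m)\delta^{1-D}=\delta^2$.

\emph{Step 2: leading digits of the weights.} Write the weight of each atom of rank $a$ as an integer multiple of $2^{-a}/m$ plus a remainder in $[0,2^{-a}/m)$. Expand the first part in binary. This produces, for each $a$ and each integer $l$ with $|l|\le a$, a layer on $\Gamma_a$ with weight $2^l/m$ and size
\begin{equation}\label{e:size1}
n\lesssim m2^{-a/2}.
\end{equation}
Keep the remainders as \emph{active} atoms. Each home has active weight at most $2^D/m$. This step makes no error.

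\emph{Step 3: remainders.} We perform rounds $j=0,\dots,J$, with $\tau_j=4^{-j}/m$. In round $j$, an atom belongs to the $2^j\delta$-cube containing its home. We maintain the following property, which holds for $j=0$: at the start of round $j$, each active atom has weight at most $\tau_j$, and each $2^j\delta$-cube has active weight at most $4d2^D\tau_j$.

In each such cube, consider all ways to give its active atoms weights in $[0,\tau_j]$ without changing their total mass and first moments. They form a nonempty polytope, cut out of a box by $D+1=d$ linear equations. Move to a vertex. There, at most $d$ weights lie strictly between $0$ and $\tau_j$. Delete the atoms of weight zero and \emph{freeze} those of weight $\tau_j$. Split each of the others into four equal atoms, which stay active. They have weights at most $\tau_{j+1}$ and total weight at most $4d\tau_{j+1}$. Since a cube has $2^D$ children, the property persists.

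By \eqref{e:move} and Lemma \ref{lem:osc}, the error in round $j$ is
\[
\lesssim\tau_j\,(2^j\delta)\,(2^j\delta)^{1-D}=2^{-jD}\delta^2 ,
\]
and these errors sum to $O(\delta^2)$. After round $J$, only $O(1)$ active atoms remain.

The atoms of rank $a$ frozen in round $j$ form a layer on $\Gamma_a$. Each $2^j\delta$-cube freezes $O(1)$ atoms, and it can freeze one of rank $a$ only if it contains a home of rank $a$. So this layer has size
\begin{equation}\label{e:size2}
n\lesssim m\min\{2^{-jD},2^{-a}\}\le m2^{-(a+j)/2}.
\end{equation}

There are $O(J^2)$ layers in all. We have $\#\Gamma_a\lesssim m2^{aD}$ and $(1-\theta)/2-\theta D\ge1/4$. A layer as in \eqref{e:size1} therefore contributes $O(m2^{-a/4})$ to \eqref{e:layers}, and there are $2a+1$ such layers for each $a$. A layer as in \eqref{e:size2} contributes $O(m2^{-(a+j)/4})$. Summing over $a$ and $j$ proves \eqref{e:layers}.
\end{proof}

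\subsection{Repeated patterns}

\begin{lemma}\label{lem:cluster}
Let $L$ be a power of two. The atoms of a layer of size $n$ and grid size $G$ can be partitioned into
\[
O\Big(\frac{n+n^{1-\theta}G^\theta}L+L\Big)
\]
clusters, such that the number of atoms in each cluster divides $L$, and the clusters have at most $2^{(D+5)L}$ different shapes up to translation.
\end{lemma}

\begin{proof}
Identify the grid with $\{0,\dots,q-1\}^D$ and give $z$ the index $\sum_iz_iq^{i-1}$. The difference of two indices leaves at most $2^D$ possibilities for the difference of the points. Indeed, each coordinate of the latter lies in $(-q,q)$ and is determined modulo $q$ by the preceding coordinates.

List the atoms in order of index. For $k$ dividing $L$, call a run of $k$ consecutive atoms \emph{short} if its first and last indices differ by at most $k2^{L/k}$. Single atoms are short. Cut the list into $\lfloor n/L\rfloor$ runs of length $L$ and fewer than $L$ single atoms. Bisect any run that is not short, and repeat until all runs are short. These are the clusters.

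The bisected runs of length $k$ are disjoint, and their ranges of indices overlap at most at endpoints. Their number is thus at most
\[
\frac1k\min\{n,\,G2^{-L/k}\}\le\frac{n^{1-\theta}G^\theta}L\cdot\frac Lk\,2^{-\theta L/k}.
\]
Each bisection adds one cluster, and $\sum_{r\ge1}r2^{-\theta r}<\infty$. This gives the bound on the number of clusters.

A short run of length $k$ has at most $\binom{k2^{L/k}+k}k\le8^k2^L$ possible sequences of index gaps, and so at most $2^{(D+3)k+L}\le2^{(D+4)L}$ possible shapes. There are at most $2^L$ values of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to treat small $\ee$. Let $L$ be the largest power of two not exceeding $J/12$. Since $D+5\le6D$, we have $2^{(D+5)L}\le\sqrt m$. We will choose $J$ at the end, depending only on $d$ and $\ee$.

Let the target have Blaschke body $B$. Invertible linear maps preserve both the distance and the class of sections of a given tessellation, so we may assume \eqref{e:john}. Below, $h$ is any seminorm with $\max_{\Sph}h=1$, so that $\phi_B(h)\asymp1$.

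\emph{Reduction to a polytope.} Consider pairs $(x,y)\in\partial B\times\partial B^\circ$ with $\ip xy=1$. Choose a family $(x_i,y_i)$ of such pairs that is maximal subject to being closed under $(x,y)\mapsto(-x,-y)$ and satisfying
\[
\ip{x_i-x_j}{y_i-y_j}\ge\delta^2,\qquad i\ne j .
\]
The family is finite, because the points $x_i+y_i$ are bounded and $2\delta$-separated. Every $x\in\partial B$ belongs to a pair $(x,y)$, and by maximality some $i$ satisfies $2-\ip x{y_i}-\ip{x_i}y<\delta^2$. Then $\ip x{y_i}>1-\delta^2$. The symmetric polytope $P=\{x:\ip x{y_i}\le1\text{ for all }i\}$ thus satisfies $B\subseteq P\subseteq(1-\delta^2)^{-1}B$. By \eqref{e:mono},
\begin{equation}\label{e:BP}
|\phi_B(h)-\phi_P(h)|\lesssim\delta^2 .
\end{equation}

\emph{Reduction to layers.} The measure $\phi_P$ is even, has mass $O(1)$, and is supported on the directions of the $y_i$. Let $\iota_c:\RR^D\to\RR^d$ insert a $1$ in position $c$. Assign each pair $\pm y_i$ to a coordinate $c$ of largest modulus, and write one member of the pair as $y_i=r_i\iota_c(z_i)$ with $z_i\in W$ and $0<r_i\le1$. By homogeneity,
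\[
\phi_P(h)=\sum_{c=1}^d\rho_c(h\circ\iota_c),
\]
where $\rho_c$ is a measure of mass $O(1)$ on the points $z_i$ assigned to $c$.

Fix $c$, and let $p_i$ be $x_i$ with coordinate $c$ deleted. It is a subgradient of $z\mapsto h(B,\iota_c(z))$ at $z_i$, and $|p_i|\le\sqrt d$. For distinct $i,j$ assigned to $c$,
\[
\ip{p_i-p_j}{z_i-z_j}=\frac{1-\ip{x_j}{y_i}}{r_i}+\frac{1-\ip{x_i}{y_j}}{r_j}\ge\ip{x_i-x_j}{y_i-y_j}\ge\delta^2 .
\]
Lemma \ref{lem:pack}, applied to the points in any given $k$ cubes, shows that $\rho_c$ satisfies the hypothesis of Proposition \ref{prop:round}. Let $\rho_c'$ be the resulting measure. Since $h\circ\iota_c$ is convex and $1$-Lipschitz, \eqref{e:BP} gives
\begin{equation}\label{e:final}
\Big|\phi_B(h)-\sum_{c=1}^d\rho_c'(h\circ\iota_c)\Big|\lesssim\delta^2\phi_B(h).
\end{equation}

\emph{Filling the blocks.} Apply Lemma \ref{lem:cluster} to every layer of every $\rho'_c$. By \eqref{e:layers}, there are $O(m/L+LJ^2)$ clusters. Say that two clusters have the same type if they are in the same layer and are translates of each other. There are $O(J^2\sqrt m)$ types. Group the clusters of each type into batches of exactly $L$, leaving fewer than $L$ clusters of that type over.

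A batch consists of clusters $z_i+\{o_1,\dots,o_k\}$, $i=1,\dots,L$, where $k$ divides $L$. All its atoms have the same weight $w$ and the same coordinate $c$. Extend $o_1,\dots,o_k$ periodically to $o_1,\dots,o_L$. Give the batch one block, and map the basis vectors of that block to
\[
s_i=\frac{wk}L\,\iota_c(z_i),\qquad t_j=\frac{wk}L\big(\iota_c(o_j)-\iota_c(0)\big).
\]
Then
\[
\sum_{i,j=1}^Lh(s_i+t_j)=w\sum_{i=1}^L\sum_{j=1}^kh\big(\iota_c(z_i+o_j)\big),
\]
so the block reproduces the batch exactly. The batches use $O(m/L^2+J^2)$ blocks.

There remain $O(L^2J^2\sqrt m)$ atoms, including those outside the layers. A block can reproduce any $L$ of them: take all $t_j=0$, and take $s_i=w\iota_c(z)/L$ for an atom of $\rho_c'$ with weight $w$ at $z$. Send all unused basis vectors to zero. Since $L\asymp J$ and $m=2^{DJ}$, it is enough to have
\[
b\asymp m/L^2+J^3\sqrt m\asymp m/J^2
\]
blocks, whatever the target.

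Restricted to the span of the cut directions, the linear map just defined is $U^T$ for a linear map $U$ from $\RR^d$ into that span. By construction, $(\nu_{b,L})_U(h)$ is the sum in \eqref{e:final}. Choose $J$ with $\delta^2\asymp\ee$ so that the error in \eqref{e:final} is at most $\ee\phi_B(h)$. Then $(\nu_{b,L})_U(h)>0$ for every nonzero seminorm, so $U$ is injective. By Lemma \ref{lem:dist}, the section is within distance $\ee$ of the target. Finally, $bL\lesssim m/J$ and $bL^2\lesssim m$, where $m\asymp\ee^{-(d-1)/2}$ and $J\asymp\log(1/\ee)$.
\end{proof}

\section{Forests and kernels from a lifted STIT}

\subsection{Density estimation}

Let $Z_0$ be the cell of $Y_\mu$ containing the origin. By \cite[Proposition 5.1]{OT}, a forest of infinitely many trees estimates a density from data $X_1,\dots,X_n$ by
\[
f_{\mu}(x)=\frac1n\sum_{i=1}^nK_{0,\mu}(x-X_i),\qquad K_{0,\mu}(x)=\EE\left[\frac{1_{\{x\in Z_0\}}}{V(Z_0)}\right].
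\]
The factor $1/V(Z_0)$ is unbounded, so it is not evident that the capacity functional controls this estimator at a linear rate.

\begin{theorem}\label{thm:forest}
For any two STIT tessellations in $\RR^d$ and any data,
\[
\|f_\mu-f_{\mu'}\|_{L^1}\le\|K_{0,\mu}-K_{0,\mu'}\|_{L^1}\lesssim\dist(Y_\mu,Y_{\mu'}).
\]
\end{theorem}

The section given by Theorem \ref{thm:upper} therefore reproduces the infinite forest estimator of its target to within $O(\ee)$, for all data sets and all lifetimes at once.

\begin{proof}
The first inequality is the triangle inequality. For the second, we may assume that $\ee=\dist(Y_\mu,Y_{\mu'})\le1/12$. Put $\Delta=\Lambda_{\mu'}-\Lambda_\mu$ and $\Lambda_t=\Lambda_\mu+t\Delta$ for $0\le t\le1$. By Lemma \ref{lem:dist}, every compact convex $C$ satisfies
\begin{equation}\label{e:Delta}
|\Delta([C])|\le6\ee\Lambda_t([C]),\qquad(\Lambda_\mu+\Lambda_{\mu'})([C])\le4\Lambda_t([C]).
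\end{equation}

The zero cell of a STIT tessellation has the law of the zero cell of the Poisson hyperplane process with the same intensity measure \cite{ST}. Write $\EE_t$ for expectation under the Poisson process with intensity $\Lambda_t$. By the Mecke formula, $\EE_t\Lambda_t([Z_0])$ is the mean number of facets of $Z_0$. The polytope $Z_0$ is almost surely simple, so it has no more facets than vertices. Its mean number of vertices is at most $2^{-d}d!\,V(\BB)^2$ by \cite[Theorem 10.4.9]{SW}. Hence
\begin{equation}\label{e:facets}
\EE_t\Lambda_t([Z_0])\lesssim1 .
\end{equation}

Fix a measurable $g$ with $|g|\le1$, and let $F(Z)$ be the mean of $g$ over $Z$. Let $H^-$ be the side of the hyperplane $H$ containing the origin. We have
\begin{equation}\label{e:russo}
\int g\,(K_{0,\mu'}-K_{0,\mu})\,\dint x=\int_0^1\EE_t\int\big(F(Z_0\cap H^-)-F(Z_0)\big)\,\Delta(\dint H)\,\dint t .
\end{equation}
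Indeed, the left side is $\EE_1F(Z_0)-\EE_0F(Z_0)$. With $F(\,\cdot\cap R\BB)$ in place of $F$, the identity is the perturbation formula for a bounded functional of a finite Poisson process \cite[Chapter 19]{LP}. The integrand is bounded by $2\cdot1_{\{H\in[Z_0]\}}$, so \eqref{e:Delta} and \eqref{e:facets} allow us to let $R\to\infty$.

By stationarity, given $Z_0$ up to translation, the origin is uniformly distributed in it. Let $\xi,\xi',\xi_1,\xi_2,\dots$ be conditionally independent uniform points of $Z_0$, and let $p_H$ be the volume fraction of $Z_0$ on the same side of $H$ as $\xi'$. The expectation in \eqref{e:russo} equals
\[
\EE_t\Big[g(\xi-\xi')\int\Big(\frac{1_{\{H\cap[\xi,\xi']=\emptyset\}}}{p_H}-1\Big)\Delta(\dint H)\Big].
\]
Now $1/p_H=\sum_{k\ge0}(1-p_H)^k$, and $(1-p_H)^k$ is the conditional probability that $\xi_1,\dots,\xi_k$ all lie on the other side of $H$. Let $S_k$ be the set of hyperplanes strictly separating $\{\xi,\xi'\}$ from $\{\xi_1,\dots,\xi_k\}$. The expectation becomes
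\begin{equation}\label{e:series}
\EE_t\Big[g(\xi-\xi')\Big(\sum_{k\ge1}\Delta(S_k)-\Delta([[\xi,\xi']])\Big)\Big].
\end{equation}
The interchanges are justified by \eqref{e:Delta} and \eqref{e:facets}, because $\sum_{k\ge1}\PP(H\in S_k\mid Z_0)\le1_{\{H\in[Z_0]\}}$.

Let $C_k=\conv\{\xi_1,\dots,\xi_k\}-[\xi,\xi']\subseteq Z_0-Z_0$. For a fixed normal $v$, the displacements of the hyperplanes in $S_k$ form a set of length $(-h(C_k,v))_++(-h(C_k,-v))_+$. Since $(-a)_+=a_+-a$,
\[
\Delta(S_k)=\Delta([\conv(C_k\cup\{0\})])-\Delta([C_k]).
\]
By \eqref{e:Delta}, $|\Delta(S_k)|\le24\ee\Lambda_t([Z_0])1_{\{0\notin C_k\}}$ and $|\Delta([[\xi,\xi']])|\le6\ee\Lambda_t([Z_0])$. In view of \eqref{e:facets}, it remains to show that
\begin{equation}\label{e:sum}
\sum_{k\ge1}\PP(0\notin C_k\mid Z_0)\lesssim1 .
\end{equation}

Rescale $Z_0$ to volume one. We use the economic cap covering of B\'ar\'any and Larman \cite{BL}, in the form stated in \cite[Lemma 10]{AFM}. For $0<s\le s_0(d)$, there are sets $M_i\subseteq M_i'$ of volume $\asymp s$, with the $M_i$ disjoint and contained in $Z_0$, such that every cap of volume $s$ lies between some $M_i$ and $M_i'$. Discard the pairs that serve no cap. The union of all caps of volume $s$ has volume $O(s^{2/(d+1)})$ by \cite{BL}, so $O(s^{2/(d+1)-1})$ pairs remain.

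If $0\notin C_k$, some cap contains $\xi$ and $\xi'$ but none of $\xi_1,\dots,\xi_k$. If its volume is at least $s$, then some $M_i$ contains none of $\xi_1,\dots,\xi_k$. Otherwise, some $M_i'$ contains both $\xi$ and $\xi'$. Thus, for some $c=c(d)>0$,
\[
\PP(0\notin C_k\mid Z_0)\lesssim s^{2/(d+1)-1}\big(e^{-cks}+s^2\big).
\]
For large $k$, the choice $s=2\log k/(ck)$ gives the bound $O\big((\log k/k)^{1+2/(d+1)}\big)$, which proves \eqref{e:sum}. So \eqref{e:series} is $O(\ee)$, uniformly in $t$ and $g$.
\end{proof}

\subsection{Kernel approximation}

The limiting random feature kernel of $Y_\mu$ is $\exp(-\|x-y\|_\mu)$, where $\|x\|_\mu=\mu(|\ip x\cdot|)$ \cite[Theorem 4.1]{OT}. Approximating it uniformly amounts to restricting the supremum in $\dist$ to segments. Let $N_{\mathrm{ker}}(d,\ee)$ be the least dimension of an $\ee$-mother for this weaker distance, and put $\gamma=2(d-1)/(d+2)$. The proof of Lemma \ref{lem:dist} applies without change to segments and the seminorms $|\ip x\cdot|$.

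Every zonoid in $\RR^d$ is within a factor $1+\ee$ of a sum of $O(\ee^{-\gamma})$ segments \cite{Mat,Siegel}, and this order is optimal \cite{BLM}. The Mondrian therefore needs dimension $\asymp\ee^{-\gamma}$ to match all kernels.

\begin{theorem}\label{thm:kernel}
For all sufficiently small $\ee$, we have $N_{\mathrm{ker}}(d,\ee)\gtrsim\ee^{-\gamma}/\log(1/\ee)$. The same lower bound holds for the dimension of any normed space $X$ into which all the spaces $(\RR^d,\|\cdot\|_\mu)$ embed linearly with distortion $1+\ee$.
\end{theorem}

\begin{proof}
For the first claim, let $Y_\nu$ be the mother and take $X=(\RR^N,\|\cdot\|_\nu)$. In both cases, each $\mu$ admits a linear map $U:\RR^d\to X$ with $|\|Ux\|_X-\|x\|_\mu|\le4\ee\|x\|_\mu$.

For large $k$, choose $r\asymp k^{d-1}$ smooth even functions $0\le\psi_i\le1$ on $\Sph$ with disjoint supports, $|\nabla\psi_i|\lesssim k$ and $\sigma(\psi_i^2)\asymp1/r$. Let $\Omega\subseteq\{0,1\}^r$ be as in the proof of Theorem \ref{thm:lower}, and put $\mu_\omega=(1+\sum_i\omega_i\psi_i)\sigma$. The difference $g$ of two distinct such densities has $\|g\|_{L^2}\gtrsim1$ and $\|\nabla g\|_{L^2}\lesssim k$. So at least half of its squared norm lies in even spherical harmonics of degree $O(k)$. The cosine transform multiplies harmonics of even degree $l$ by a number of modulus $\asymp(1+l)^{-(d+2)/2}$ \cite{BLM}. Hence, for $\omega\neq\omega'$,
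\[
\max_{|x|=1}\big|\|x\|_{\mu_\omega}-\|x\|_{\mu_{\omega'}}\big|\gtrsim k^{-(d+2)/2}.
\]
Choose $k\asymp\ee^{-2/(d+2)}$ so that the left side exceeds $20\ee$. Since $\|x\|_{\mu_\omega}\le2|x|$, the corresponding maps $U_\omega$ have operator norms at most $3$ and mutual distances greater than $4\ee$. Comparing volumes gives $e^{r/8}\le(2/\ee)^{d\dim X}$, and $r\asymp\ee^{-\gamma}$.
\end{proof}

For $d=2$ we have $\gamma=(d-1)/2$, so Theorem \ref{thm:upper} attains this bound.

\begin{cor}\label{cor:mazur}
As $\ee\to0$, the least dimension of a real normed space into which every normed plane embeds linearly with distortion $1+\ee$ has order $\ee^{-1/2}/\log(1/\ee)$. This order is attained by a subspace of $\ell_1$, and it is also the order of $N_{\mathrm{ker}}(2,\ee)$.
\end{cor}

\begin{proof}
The lower bounds are Theorem \ref{thm:kernel}. Every symmetric convex body in the plane is a zonoid, so every planar norm has the form $\|\cdot\|_\mu$. Apply Theorem \ref{thm:upper} with $\ee/12$ in place of $\ee$. By Lemma \ref{lem:dist}, the span of the cut directions of $Y_{b,L}$, with the norm $\sum_{g,i,j}|x_{g,i}+x'_{g,j}|$, has the required property.
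\end{proof}

\section{Conclusion and future work}

The Mondrian lift is optimal for exact simulation. For approximation, it can be improved by exactly a logarithmic factor. We close with two questions that our proofs leave open.

First, what is the order of $N_{\mathrm{ker}}(d,\ee)$ for $d\ge3$? We have placed it between $\ee^{-\gamma}/\log(1/\ee)$ and $\ee^{-\gamma}$. With $m=\delta^{-(d-1)}$ directions, kernels can be matched to within $\delta^{(d+2)/2}$. This is below the rounding error $\delta^2$ of Proposition \ref{prop:round}, so our construction does not decide whether the logarithm can be gained.

Second, how does the dimension of a mother depend on the size of the data sets used to compare tessellations? For pairs of points, Talagrand's embedding theorem \cite{Tal} gives a Mondrian of dimension at most an absolute constant times $\ee^{-2}d\log d$. For sets of unbounded size, Theorem \ref{thm:lower} forces dimension exponential in $d$ at any fixed $\ee<1/100$. Locating the transition would show when a lift of moderate dimension can reproduce a whole oblique tree on high-dimensional data.

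\end{document}
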